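\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bH}{\mathbf H}
\newcommand{\bE}{\mathbf E}
\newcommand{\bT}{\mathbf T}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bJ}{\mathbf J}
\newcommand{\ee}{\mathfrak e}
\newcommand{\tr}{{\rm T}}
\newcommand{\err}{\big\|\widetilde{\mathrm F}_N(\delta)-\mathrm F_N\big\|_{\max}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1}\par\smallskip\noindent}

\begin{document}

\title{Uniform norms of signal projectors\\ and amplification of bounded noise}
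\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular Spectrum Analysis projects a noisy series onto an estimated signal subspace, and its errors are often measured in the uniform norm. In this norm an orthogonal projector of rank one can be arbitrarily large. We show that projectors onto signal subspaces of rank $d$ are bounded independently of the window length and of the signal, and that the supremum of their norms is $\frac2\pi d\ln(d/\ln d)+O(d)$. Hankelization removes the logarithm: the largest factor by which the linear term of the reconstruction multiplies a bounded noise has exact order $d$. For signals without decaying components, the same bound holds for the full reconstruction error below a noise level that does not depend on the length of the series.
\end{abstract}

\section{Introduction}

Subspace-based methods of time series analysis, among them Singular Spectrum Analysis (briefly, SSA, see \cite{GNZ}), start from a real ``signal'' $\mathrm F_N=(x_0,\ldots,x_{N-1})$ that obeys a minimal Linear Recurrent Formula (briefly, LRF)
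\begin{equation}\label{lrf}
x_n=\sum_{k=1}^d b_kx_{n-k},\qquad b_d\ne0 .
\end{equation}
The zeros of $p(z)=z^d-\sum_kb_kz^{d-k}$ are called the roots of the LRF. If $L,K>d$ and $L+K=N+1$, then the $L\times K$ trajectory matrix $\bH=\{x_{i+j}\}$ has rank $d$. Its columns span the \emph{signal subspace}, whose orthogonal projector we denote by $\bP_L$.

What is observed is $\mathrm F_N+\delta\mathrm E_N$, where $\mathrm E_N=(e_0,\ldots,e_{N-1})$ is a ``noise series'' with trajectory matrix $\bE$. SSA takes the best approximation $\widetilde\bH$ of rank $d$ to $\bH+\delta\bE$ and applies the hankelization operator $\mathcal S$, which averages each antidiagonal. The result is the trajectory matrix of the reconstructed series $\widetilde{\mathrm F}_N(\delta)$.

Nekrutkin \cite{N} developed a perturbation theory of signal subspaces for fixed $\delta$ and $N\to\infty$. He found that the spectral distance between the perturbed and unperturbed projectors controls the estimates of LRFs and of their roots, but does not control the largest reconstruction error $\err$. For $x_n=a^n$ with $a>1$ and $e_n\equiv1$, the projectors approach each other exponentially fast while this error does not tend to zero \cite[sect.~5.3]{N}. Later work has treated other particular pairs, such as an exponential \cite{IN} or a linear \cite{ZN} signal with a harmonic noise.

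In Nekrutkin's example the error, though it does not vanish, stays comparable with the noise. We ask whether this is always so. \emph{By what factor can a signal projector, and SSA itself, amplify a bounded noise?} Low rank alone gives no answer, since an orthogonal projector of rank one in $\mathbb R^L$ can have uniform norm of order $\sqrt L$.

The closest results known to us concern limiting cases. On the half-line, with all roots inside the unit circle, the inequality of Boyd and Doyle \cite{BD} implies the bound $O(d^2)$ for the projector. On an interval, for sums of $d$ exponentials with purely imaginary exponents, a Nikolskii-type inequality \cite[th.~2.3]{E} implies the bound $\pi d/2$. For arbitrary exponents, the pointwise inequality \cite[th.~7.1]{E} degenerates at the ends of the interval. The reproducing filters of \cite[sect.~2.1]{O}, obtained by averaging the rows of $\bP_L$, exist for arbitrary roots, but they are two-sided and do not reach the ends either. The analogous question for splines is de Boor's problem, solved by Shadrin \cite{S}.

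We allow all roots, multiplicities and window lengths. The largest uniform norm of $\bP_L$ turns out to be
\[
\Lambda_d=\frac2\pi\,d\,\ln\frac d{\ln d}+O(d),
\]
while the largest amplification $\Gamma_d$ in the linear term of the SSA reconstruction satisfies $2d\le\Gamma_d\le Cd$. Here and below $C$ and the constants in $O(\cdot)$ are absolute. Both upper bounds come from one identity, \eqref{energy}, for the minimum-norm LRFs of the signal. The next example shows what the results mean for long signals.

\begin{example}
Let $|e_n|\le1$.\\
a) Let the signal be a sum of polynomials and polynomially modulated harmonics. There is $\delta_0>0$ such that $\err\le Cd|\delta|$ for $|\delta|\le\delta_0$ and all $L,K>d$.\\
b) Let $x_n=a_1^n+\ldots+a_d^n$ with $a_1>\ldots>a_d>1$, and let $\min(L,K)\to\infty$. Then for every $\delta$
\[
\limsup_N\err\le Cd|\delta| .
\]
For suitable $a_j$ and $e_n$, the left-hand side is at least $(2d-1)|\delta|$.\\
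c) For large $d$ there are growing signals and noise series for which entries of $\widetilde\bH-\bH$ reach $(2/\pi^2-o(1))\,|\delta|\,d\ln^2d$ for arbitrarily large $N$. The upper bound in b) still holds for them.
\end{example}

Section \ref{s2} deals with projectors and Section \ref{s3} with the reconstruction. Extremal signals are described in Section \ref{s4}, and Section \ref{s5} contains two further consequences. The proofs form Appendix 1. They use three auxiliary inequalities from Appendix 2.

\section{Uniform norms of signal projectors}\label{s2}

Coordinates are numbered from zero, and $\ee_k$ is the $k$th coordinate vector. A vector $y$ is identified with the polynomial $y(z)=\sum_ty_tz^t$, so products of vectors are convolutions. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|y\|_1=\sum_t|y_t|$, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. The \emph{uniform norm} $\|\mathbf A\|_\infty=\max_i\sum_j|a_{ij}|$ is the operator norm induced by $\|\cdot\|_{\max}$.

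The matrix of multiplication by $y(z)$ modulo $z^M$ is denoted by $\bT_M(y)$. It is a lower triangular $M\times M$ Toeplitz matrix, and $\|\bT_M(y)\|\le\max_{|\zeta|=1}|y(\zeta)|$.

\subsection{Minimum-norm recurrent formulas}

For $M\ge d$ let $\bP_M$ be the orthogonal projector onto the segments of length $M$ of solutions of \eqref{lrf}, and put $\bQ_M=\mathbf I-\bP_M$. (In \cite{N}, $\bP_L$ and $\bQ_L$ are called $\bP_0^\perp$ and $\bP_0$.) The range of $\bQ_M$ consists of the multiples of $p$ of degree less than $M$. Reversing the order of coordinates turns $\bP_M$ into the projector of the LRF with reciprocal roots.

For $\ell\ge d$ define the unit vectors
\[
\alpha=\alpha^{(\ell)}=\frac{\bQ_{\ell+1}\ee_0}{\|\bQ_{\ell+1}\ee_0\|},\qquad
\beta=\beta^{(\ell)}=\frac{\bQ_{\ell+1}\ee_\ell}{\|\bQ_{\ell+1}\ee_\ell\|}.
\]
Up to normalization, these are the backward and forward minimum-norm LRFs.

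\begin{proposition}\label{p21}
The following identities hold:
\begin{gather}
\bQ_\ell=\bT_\ell(\alpha)\bT_\ell(\alpha)^\tr-\bT_\ell(\beta)\bT_\ell(\beta)^\tr,\label{gs}\\
\sum_{j=0}^\ell j\,\alpha_j^2+\sum_{j=0}^\ell(\ell-j)\,\beta_j^2=d.\label{energy}
\end{gather}
Moreover, for $1\le M\le\ell$
\begin{gather}
\|\bT_M(\alpha)\|^2-1\le\Big(\sum_{j<M}|\beta_j|\Big)^2\le\frac{dM}{\ell+1-M},\label{local}\\
\max_{|\zeta|=1}|\alpha(\zeta)|^2\le d+3,\label{sup}\\
\sum_{j>0}|\alpha_j|\le2d,\qquad\sum_{j<\ell}|\beta_j|\le2d.\label{l1}
\end{gather}
\end{proposition}

\begin{remark}
Equality \eqref{gs} is a form of the classical Christoffel--Darboux formula for the weight $|p|^2$ \cite[\S11.4]{Sz}, known in matrix terms as the Gohberg--Semencul formula. Equality \eqref{energy} is a finite-window counterpart of the fact that $\sum_jj|B_j|^2=d$ for a Blaschke product $B$ of degree $d$.
\end{remark}

Similar estimates hold, on average, for the first $m$ rows of the projector.

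\begin{proposition}\label{p22}
Let $L>d$.\\
1. If $1\le m\le L$, then
\begin{equation}\label{rows}
\sum_{i<m}\sum_{t<L}\max(t+1,m)\,(\bP_L)_{it}^2\le2md .
\end{equation}
2. Put $\tau_M=3+d\min(1,4M/L)$ for $M\ge1$. If $m\le L/2$ and $y_0,\ldots,y_{m-1}\in\mathbb R^M$, then
\begin{equation}\label{vect}
\Big\|\sum_{i<m}\bT_M(\bQ_L\ee_i)\,y_i\Big\|^2\le m\,\tau_M\sum_{i<m}\|y_i\|^2 .
\end{equation}
\end{proposition}

\subsection{The largest uniform norm}

Let $\Lambda_d$ be the supremum of $\|\bP_L\|_\infty$ over all $L>d$ and all LRFs of order $d$.

\begin{theorem}\label{t21}
The number $\Lambda_d$ is finite for every $d$. For $d\ge3$
\begin{equation}\label{main}
\Lambda_d=\frac2\pi\,d\,\ln\frac d{\ln d}+O(d).
\end{equation}
\end{theorem}

\begin{remark}
1. By \eqref{l1}, the first and last rows of $\bP_L$ have $\ell^1$-norm at most $2d+1$. The proof shows that the rows in the middle half of the window have norm $O(\sqrt d)$. The logarithm is produced by rows between these two zones.\\
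2. The factor $1/\pi$ comes from the Landau constants \cite{L}
\[
G_k=\sum_{j=0}^kc_j^2,\qquad c_j=4^{-j}\binom{2j}j .
\]
Wallis' inequalities give $0\le G_k-\pi^{-1}\ln(k+1)\le2$.
\end{remark}

\section{Reconstruction errors for Hankel matrices of arbitrary size}\label{s3}

\subsection{The linear term}

The term of $\widetilde\bH-\bH$ that is linear in $\delta$ equals $\delta(\bE-\bQ_L\bE\bQ_K)$, see Theorem \ref{t32} below. Let $\Gamma_d$ be the least constant such that
\[
\big\|\mathcal S(\bE-\bQ_L\bE\bQ_K)\big\|_{\max}\le\Gamma_d\,\|\mathrm E_N\|_{\max}
\]
for all LRFs of order $d$, all $L,K>d$ and all noise series. Theorem \ref{t21}, applied to each of the two projectors, gives $\Gamma_d=O(d^2\ln^2d)$ for large $d$. The true order is smaller than that for a single projector.

\begin{theorem}\label{t31}
For every $d\ge1$ we have $2d\le\Gamma_d\le Cd$.
\end{theorem}

\subsection{The remainder}

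Let $\bH^+$ be the pseudoinverse of $\bH$ and put
\[
\kappa=LK\,\|\bH^+\|_{\max},\qquad\varepsilon=|\delta|\,\|\mathrm E_N\|_{\max}.
\]
For the constant signal $x_n\equiv A$ we have $\kappa=1/|A|$. Thus $\kappa\varepsilon$ is a ``noise-to-signal ratio'' suited to the uniform norm.

\begin{theorem}\label{t32}
If $\kappa\varepsilon\le1/8$, then $\widetilde\bH$ is uniquely defined and
\[
\big\|\widetilde\bH-\bH-\delta(\bE-\bQ_L\bE\bQ_K)\big\|_{\max}\le8(1+\Lambda_d)^2\kappa\varepsilon^2 .
\]
Consequently, $\err\le\Gamma_d\,\varepsilon+8(1+\Lambda_d)^2\kappa\varepsilon^2$.
\end{theorem}

\subsection{Long signals}

Now let $\mathrm F_N$ be the initial segment of a fixed infinite signal $\mathrm F$. Let $\rho$ be the least modulus of its roots.

\begin{proposition}\label{p31}
If $\rho\ge1$, then $\kappa\le C_{\mathrm F}\,\rho^{-N/2}$ for all $L,K>d$, where $C_{\mathrm F}$ depends only on $\mathrm F$.
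\end{proposition}

Substituting this into Theorem \ref{t32}, we obtain a bound for the full error.

\begin{corollary}\label{c31}
Let $\rho\ge1$ and $\varepsilon_0=1/\big(8(1+\Lambda_d)^2C_{\mathrm F}\big)$. For all $L,K>d$ and every noise with $\varepsilon\le\varepsilon_0\rho^{N/2}$,
\[
\err\le(\Gamma_d+1)\,\varepsilon .
\]
\end{corollary}

\begin{remark}
1. The signal affects only the admissible noise level, and not the amplification factor. If $\rho>1$, then every bounded noise is admissible for large $N$.\\
2. The condition $\rho\ge1$ cannot be dropped. Take $x_n=2^{-n}$, $e_n\equiv1$, $\delta\ne0$, and let $\min(L,K)\to\infty$. The modulus of $\widetilde\bH_{00}$ is at most the product of the norms of the first row and first column of $\bH+\delta\bE$, divided by $\|\bH+\delta\bE\|$. This ratio tends to $|\delta|$, so the error at $n=0$ is at least $1-|\delta|-o(1)$.
\end{remark}

\section{Examples. Extremal signals}\label{s4}

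All lower bounds come from one family of LRFs. Of its roots, $k$ are the zeros of Landau's extremal function \cite{L}. The other $d-k$ approach $1$ at widely separated rates, a device borrowed from \cite{BD}. The effects of the two groups multiply.

\begin{proposition}\label{p41}
Let $0\le k\le d$, $\nu\in\{1,2\}$ and $\eta>0$. There is an LRF of order $d$, with all roots inside the unit circle, such that $\bQ_L\ee_k$ converges in $\ell^1$ as $L\to\infty$ to a power series $q$ with
\[
\|q^\nu\|_1\ge2(d-k)\,G_k^\nu+1-\eta .
\]
For $k=0$ the roots can be taken positive and distinct.
\end{proposition}

After time reversal, these examples apply to SSA with a fixed $\delta$.

\begin{corollary}\label{c41}
Take $\nu=2$ in Proposition \ref{p41}, and let the signal have the reciprocal roots. Let the noise $e_n=\pm1$ contain every finite pattern of signs, and let $\min(L,K)\to\infty$. Then for every $\delta$
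\[
\limsup_N\big|(\widetilde\bH-\bH)_{L-1-k,\,K-1-k}\big|\ge\big(2(d-k)G_k^2-\eta\big)|\delta| .
\]
\end{corollary}

\begin{remark}
1. Independent symmetric signs form such a noise with probability one.\\
2. For $k=0$ the signal is a sum of $d$ increasing exponents, and the entry in question is the reconstruction error at the last point. This gives part b) of Example 1.1. The choice $k=\lfloor d/\ln d\rfloor$ gives part c).\\
3. We have not found the best constant in Theorem \ref{t31}, nor the orders of $\Lambda_d$ and $\Gamma_d$ when all roots are restricted to the unit circle.
\end{remark}

\section{Two further applications}\label{s5}

\subsection{Coefficients of linear recurrent formulas}

Recurrent forecasting in SSA uses the coefficient vector
\[
R=-(\beta_0,\ldots,\beta_{L-2})^\tr/\beta_{L-1},\qquad\beta=\beta^{(L-1)},
\]
see \cite[sect.~5.1]{N}. The number $\|R\|_1$ is the factor by which one step of the forecast can amplify bounded errors in its initial data. Since $\beta_{L-1}=\|\bQ_L\ee_{L-1}\|$, inequality \eqref{l1} gives
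\[
\|R\|_1\le2d\,/\,\|\bQ_L\ee_{L-1}\|
\]
for every window length. By Proposition \ref{p41} with $k=0$, $\nu=1$ and time reversal, the factor $2d$ is the best possible for every $d$.

\subsection{Least squares by exponential polynomials}

Consider the orthogonal projector in $L^2[0,T]$ onto the solutions of a homogeneous linear differential equation of order $d$ with constant real coefficients. Its norm in $L^\infty[0,T]$ is at most $\Lambda_d$, whatever the equation and $T$ are.

Indeed, for large $L$ the samples of the solutions at the points $t_j=jT/L$ form a signal subspace of rank $d$. The discrete Gram matrix of a fixed basis, multiplied by $T/L$, tends to the continuous one. Hence $(L/T)(\bP_L)_{ij}$ differs from the kernel of the projector at $(t_i,t_j)$ by a uniformly small amount. The bound for the row sums passes to the limit.

\section{Appendix 1: Proofs}

\pf{Proposition \ref{p21}}
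Among the multiples of $p$ of degree at most $\ell$, those with $y_\ell=0$ form the range of $\bQ_\ell$. Since $p(0)\ne0$, those with $y_0=0$ form the same range multiplied by $z$. The unit normals to these two hyperplanes are $\beta$ and $\alpha$. Let $\bZ$ denote multiplication by $z$, and pad matrices with zeros. Then
\begin{equation}\label{step}
\bQ_{\ell+1}=\alpha\alpha^\tr+\bZ\bQ_\ell\bZ^\tr=\beta\beta^\tr+\bQ_\ell ,
\end{equation}
and therefore
\begin{equation}\label{disp}
\bQ_\ell-\bZ\bQ_\ell\bZ^\tr=\alpha\alpha^\tr-\beta\beta^\tr .
\end{equation}
Summation along diagonals gives \eqref{gs}. Multiplying the $j$th diagonal entry of \eqref{disp} by $j$ and summing, we get
\[
\sum_jj(\alpha_j^2-\beta_j^2)=-\operatorname{tr}\bQ_\ell=d-\ell .
\]
Since $\|\beta\|=1$, this is \eqref{energy}.

The upper left $M\times M$ corner of \eqref{gs} shows that $\|\bT_M(\alpha)\|^2\le1+\|\bT_M(\beta)\|^2$. Also $\|\bT_M(\beta)\|\le\sum_{j<M}|\beta_j|$. The second inequality in \eqref{local} follows from \eqref{energy} by the Cauchy--Schwarz inequality.

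Put $\Omega(z)=\sum_{i,j}(\bQ_\ell)_{ij}z^i\bar z^j$. By \eqref{disp},
\[
(1-|z|^2)\,\Omega(z)=|\alpha(z)|^2-|\beta(z)|^2 .
\]
Hence $|\alpha|=|\beta|$ on the unit circle. The radial derivative at a point $\zeta$ of the circle gives $\Omega=\operatorname{Re}(\bar\beta\zeta\beta'-\bar\alpha\zeta\alpha')$. Using $\Omega(\zeta)\le\ell$, then \eqref{energy}, and finally $d\le\ell$, we obtain
\begin{align*}
\ell|\alpha|^2&=\Omega+\operatorname{Re}(\bar\alpha\zeta\alpha')+\operatorname{Re}\big(\bar\beta(\ell\beta-\zeta\beta')\big)\\
&\le\ell+|\alpha|\sum_j\big(j|\alpha_j|+(\ell-j)|\beta_j|\big)\\
&\le\ell+|\alpha|\sqrt{\ell(\ell+1)d}\le\ell+\ell|\alpha|\sqrt{d+1}.
\end{align*}
Thus $|\alpha|^2\le1+(|\alpha|^2+d+1)/2$, which is \eqref{sup}.

The vectors $(\alpha_1,\ldots,\alpha_\ell)$ and $(\beta_0,\ldots,\beta_{\ell-1})$ are proportional to parts of columns of $\bP_{\ell+1}$, so they obey \eqref{lrf}. Lemma \ref{l71} and \eqref{energy} give \eqref{l1}.

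\pf{Proposition \ref{p22}}
Put $\phi_s=z^s\alpha^{(L-1-s)}$ for $0\le s<L-d$, and $\phi_s=0$ for larger $s$. Iterating the first equality in \eqref{step}, we see that the non-zero $\phi_s$ form an orthonormal basis of the range of $\bQ_L$. The coordinate $\phi_{s,i}$ vanishes for $s>i$. Hence
\[
\bQ_L\ee_i=\sum_{s<m}\phi_{s,i}\,\phi_s\qquad(i<m).
\]
The matrix $\{\phi_{s,i}\}_{s,i<m}$ has spectral norm at most one.

1. For $t\ge m$ it follows that $\sum_{i<m}(\bP_L)_{it}^2=\sum_{i<m}(\bQ_L)_{it}^2\le\sum_{s<m}\phi_{s,t}^2$. By \eqref{energy}, for $s<m$
\[
\sum_{t\ge m}(t+1-m)\,\phi_{s,t}^2\le\sum_{t\ge s}(t-s)\,\phi_{s,t}^2\le d .
\]
It remains to use $\max(t+1,m)=m+\max(t+1-m,0)$ and $\sum_{i,t}(\bP_L)_{it}^2=d$.

2. If $s<m$, then $\ell=L-1-s$ satisfies $\ell+1>L/2$. Applying \eqref{local} for $M\le L/4$ and \eqref{sup} for $M>L/4$, we get $\|\bT_M(\phi_s)\|^2\le\tau_M$. The sum on the left of \eqref{vect} equals $\sum_{s<m}\bT_M(\phi_s)\widetilde y_s$, where $\widetilde y_s=\sum_{i<m}\phi_{s,i}y_i$. Since $\sum_s\|\widetilde y_s\|^2\le\sum_i\|y_i\|^2$, the Cauchy--Schwarz inequality gives \eqref{vect}.

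\pf{Theorem \ref{t21}}
By \eqref{gs} and \eqref{l1}, $\Lambda_d\le1+2(2d+1)^2$. From now on let $d\ge3$ and $\lambda=\ln(d/\ln d)$.

Proposition \ref{p41} with $\nu=1$ gives $\Lambda_d\ge2(d-k)G_k$. For $k=\lfloor d/\ln d\rfloor$ this is at least $\frac2\pi d(\lambda-1)$, which is the required lower bound.

For the upper bound consider $f=\bP_L\ee_k$ and put $m=k+1$. By time reversal we may assume that $m\le L-k$. Take $\alpha=\alpha^{(L)}$ and $\beta=\beta^{(L)}$. By \eqref{gs} and \eqref{energy},
\begin{equation}\label{diag}
\|f\|^2=f_k=\sum_{s>k}\alpha_s^2+\sum_{s\le k}\beta_s^2\le d/m .
\end{equation}
Hence $\|f\|_1\le\sqrt{Ld/m}$. If $L\le md\ln d$, this is at most $d\sqrt{\ln d}$, and we are done.

Let $L>md\ln d$. Put
\[
\sigma=\sum_{s\le k}|\beta_s|,\qquad D=\sum_{s\le k}s\alpha_s^2\le d,\qquad
A=\max_{|\zeta|=1}\Big|\sum_{s\le k}\alpha_s\zeta^s\Big| .
\]
By \eqref{local}, $\sigma^2\le2/\ln d$ and $\|\bT_m(\alpha)\|\le1+1/\ln d$. Lemma \ref{l72} now gives
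\begin{equation}\label{A}
A\le\pi^{-1}\ln(D+3)+O(1).
\end{equation}

By \eqref{diag}, the coordinates $f_j$ with $j<k+m$ contribute at most $\sqrt{2d}$ to $\|f\|_1$. For $m\le t<L-k$, formula \eqref{gs} reads $f_{k+t}=\psi_t-\varphi_t$, where
\[
\varphi_t=\sum_{s\le k}\alpha_s\alpha_{s+t},\qquad\psi_t=\sum_{s\le k}\beta_s\beta_{s+t}.
\]
Parseval's equality gives $\sum_{t\ge r}\varphi_t^2\le A^2\sum_{j\ge r}\alpha_j^2$. Summing over $r\ge m$ and using \eqref{energy}, we get
\[
\sum_{t\ge m}(t-m+1)\,\varphi_t^2\le A^2(d-D).
\]
Since $L-k-t\le L-s-t$ for $s\le k$, Minkowski's inequality and \eqref{energy} give
\[
\sum_{m\le t<L-k}(L-k-t)\,\psi_t^2\le\sigma^2d .
\]
We apply Lemma \ref{l71} to the segment $(f_{k+t})_{m\le t<L-k}$, whose weights are $\min(t-m+1,L-k-t)$. Together with \eqref{A}, this yields
\begin{align*}
\|f\|_1&\le\sqrt{2d}+2\sqrt d\,\big(A\sqrt{d-D}+\sigma\sqrt d\big)\\
&\le\frac2\pi\,d\,\sqrt{1-D/d}\ \ln(D+3)+O(d).
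\end{align*}
Write $D+3=yd/\ln d$. If $y\le1$, then $\ln(D+3)\le\lambda$. If $y>1$, then, because $\lambda\ge\frac12\ln d$,
\[
\sqrt{1-D/d}\,(\lambda+\ln y)\le\lambda-\frac{\lambda D}{2d}+\ln y
\le\lambda-\frac y4+\ln y+O(1)\le\lambda+O(1).
\]
In both cases $\|f\|_1\le\frac2\pi d\lambda+O(d)$, and \eqref{main} follows.

\pf{Theorem \ref{t31}}
Put $f_i=\bP_L\ee_i$, $g_j=\bP_K\ee_j$, $u_i=z^i-f_i$ and $v_j=z^j-g_j$. Since $\bE$ is a Hankel matrix,
\begin{equation}\label{kernel}
(\bE-\bQ_L\bE\bQ_K)_{ij}=\sum_t\,(z^{i+j}-u_iv_j)_t\,e_t .
\end{equation}
Hankelization preserves the entry $(0,0)$, so $\Gamma_d\ge\|1-u_0v_0\|_1$. Proposition \ref{p41} with $k=0$, $\nu=2$ and $L,K\to\infty$ gives $\Gamma_d\ge2d$.

For the upper bound, fix the number $n$ of an antidiagonal. By transposition and time reversal we may assume that $L\le K$ and $n\le K-1$. The antidiagonal then has $m=\min(n+1,L)$ entries. By \eqref{kernel}, it suffices to prove that $\|h\|_1=O(d)$, where
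\[
h=\frac1m\sum_{i<m}u_iv_{n-i}.
\]

1. \emph{A bound for short ranges.}
Let $\bJ=\sum_{i<m}\ee_i\ee_{n-i}^\tr$, so that $\|\bJ\|=1$. The number $mh_t$ is the sum of the $t$th antidiagonal of
\[
\bQ_L\bJ\bQ_K=\bJ-\bP_L\bJ-\bQ_L\bJ\bP_K .
\]
The last two matrices are orthogonal in the Frobenius inner product, and each has Frobenius norm at most $\sqrt d$. Hence, for every set $W$ of indices,
\begin{equation}\label{short}
\sum_{t\in W}|h_t|\le1+\frac1m\Big(2d\sum_{t\in W}\min(t+1,L)\Big)^{1/2}.
\end{equation}

2. \emph{The range $I=\{t:3L\le t\le K-2L\}$.}
This range may be empty. Write
\[
h=\frac1m\sum_{i<m}z^{n-i}u_i-\frac1m\sum_{i<m}u_ig_{n-i}.
\]
If $n<L$, the first term vanishes on $I$. If $n\ge L$, then $m=L$, and its $\ell^1$-norm is at most $1+L^{-1/2}\sum_i\|f_i\|\le1+\sqrt d$.

For the second term we use Lemma \ref{l73}. We have
\[
\sum_ss|u_{i,s}|\le L+L\Big(\sum_ssf_{i,s}^2\Big)^{1/2}.
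\]
By \eqref{rows}, the quadratic mean of these numbers over $i<m$ is at most $L(1+\sqrt{2d})$. Further,
\[
\frac1m\sum_{i<m}\sum_{t\ge L}g_{n-i,t}^2\le\frac{2d}L .
\]
For $n<L$ this follows from \eqref{rows} for $\bP_K$, and for $n\ge L$ from $\sum_j\|g_j\|^2=d$. By Lemma \ref{l73} and the Cauchy--Schwarz inequality, the second term contributes at most $4\sqrt{2d}\,(1+\sqrt{2d})$ on $I$. Thus $\sum_{t\in I}|h_t|=O(d)$.

At most $6L$ of the indices $0,\ldots,N-1$ lie outside $I$. If $m>L/2$, they contribute $O(\sqrt d)$ by \eqref{short}. It remains to consider the case $m=n+1\le L/2$.

3. \emph{A weighted estimate.}
Define vectors $\dot u_i$ and $\dot v_j$ by
\[
\dot u_{i,t}=(t-i)u_{i,t}=-(t-i)f_{i,t},\qquad\dot v_{j,t}=(t-j)v_{j,t}=-(t-j)g_{j,t}.
\]
For $i+j=n$ we have $(t-n)(u_iv_j)_t=(\dot u_iv_j+u_i\dot v_j)_t$. Both $i$ and $j$ run over $0,\ldots,m-1$. Inequality \eqref{vect} also holds for $\bQ_K$ with the same $\tau_M$, because $K\ge L$. Therefore, for every $M$,
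\[
\sum_{t<M}(t-n)^2h_t^2\le2\tau_M\sum_{t<M}r_t,\qquad
r_t=\frac1m\sum_{i<m}(t-i)^2(f_{i,t}^2+g_{i,t}^2).
\]
Put $\mu_t=\max(t+1,m)$. Since $|t-i|\le\mu_t$, inequality \eqref{rows} gives $\sum_tr_t/\mu_t\le4d$. Both $\mu_t$ and $\tau_M$ are non-decreasing, so summation by parts yields
\[
\sum_{t<M}(t-n)^2h_t^2/\mu_t\le8d\,\tau_M .
\]
For $t\ge2m$ we have $\mu_t=t+1$ and $t-n\ge(t+1)/2$. Hence
\begin{equation}\label{weighted}
\sum_{2m\le t<M}(t+1)\,h_t^2\le32\,d\,\tau_M .
\end{equation}

4. \emph{The indices outside $I$.}
They are covered by four ranges.

a) The range $t<2m$ contributes at most $1+\sqrt{6d}$, by \eqref{short}.

b) Let $2m\le t<L/d$. Put $\widetilde p(z)=1-\sum_kb_kz^k$. Modulo $z^L$, the products $\widetilde pf_i$ and $\widetilde pg_j$ have degree less than $d$, so $\widetilde p^{\,2}h$ has degree at most $n+2d$. This means that $(h_t)_{n<t<L}$ obeys an LRF of order $2d$. For $M=\lceil L/d\rceil$ we have $\tau_M\le11$. By Lemma \ref{l71} and \eqref{weighted}, the range contributes at most $2\sqrt{2d}\sqrt{352d}$.

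c) Let $\max(2m,L/d)\le t<3L$. Intersect this range with the blocks $M/2\le t<M$, where $M$ is a power of two. Only blocks with $L/d<M<6L$ occur, and for them $\tau_M\le7dM/L$. By \eqref{weighted} and the Cauchy--Schwarz inequality, a block contributes at most $\sqrt{32d\tau_M}\le15d\sqrt{M/L}$. The sum of this geometric progression is $O(d)$.

d) Let $t\ge3L$ and $t>K-2L$. There are fewer than $3L$ such indices, so $\sum(t+1)^{-1}\le1$. By \eqref{weighted} with $M=N$, they contribute at most $\sqrt{32d(d+3)}$.

Adding these bounds to the bound for $I$, we get $\|h\|_1=O(d)$.

\pf{Theorem \ref{t32}}
As in \cite{N}, we use a perturbation series from \cite[ch.~II]{K}, but we apply it to the matrices
\[
\bX=\begin{pmatrix}0&\bH\\\bH^\tr&0\end{pmatrix},\qquad
\bY=\delta\begin{pmatrix}0&\bE\\\bE^\tr&0\end{pmatrix}.
\]
Put $\bS^{(0)}=-\operatorname{diag}(\bQ_L,\bQ_K)$ and $\bS^{(l)}=(\bX^+)^l$ for $l\ge1$. With $\omega=\varepsilon\sqrt{LK}$ and $s=\kappa/\sqrt{LK}$ we have
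\[
\|\bY\|\le\omega,\qquad\|\bX^+\|\le s,\qquad\omega s=\kappa\varepsilon\le1/8 .
\]
By Weyl's inequality, the $d$ leading singular values of $\bH+\delta\bE$ are at least $7/(8s)$, and the others are at most $1/(8s)$. So $\widetilde\bH$ is unique, and $\bH+\delta\bE-\widetilde\bH$ is the upper right block of
\[
\frac1{2\pi\mathrm i}\oint_{|z|=1/(2s)}z\,(z-\bX-\bY)^{-1}dz .
\]
Expand the resolvent in powers of $\bY$ and use $(z-\bX)^{-1}=-\sum_{l\ge0}z^{l-1}\bS^{(l)}$. The integral becomes
\begin{equation}\label{series}
\sum_{r\ge1}(-1)^{r+1}\sum_{l_1+\ldots+l_{r+1}=r-1}\bS^{(l_1)}\bY\bS^{(l_2)}\cdots\bY\bS^{(l_{r+1})}.
\end{equation}
The upper right block of the term $r=1$ is $\delta\bQ_L\bE\bQ_K$.

If $\ee$ is one of the first $L$ coordinate vectors, then for all $l\ge0$
\begin{equation}\label{ends}
\|\bY\bS^{(l)}\ee\|\le(1+\Lambda_d)\,\omega s^l/\sqrt L .
\end{equation}
Indeed, for $l=0$ this vector has at most $K$ non-zero coordinates, each bounded by $(1+\Lambda_d)\varepsilon$. For $l\ge1$ we use $\|\bX^+\ee\|\le\sqrt K\,\|\bH^+\|_{\max}=s/\sqrt L$. For the last $K$ coordinate vectors, \eqref{ends} holds with $\sqrt K$ in place of $\sqrt L$.

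Let $r\ge2$. We apply \eqref{ends} at both ends of a product in \eqref{series} and use spectral norms in between. Every entry of its upper right block is then bounded by
\[
(1+\Lambda_d)^2\,\omega^rs^{r-1}/\sqrt{LK}=(1+\Lambda_d)^2\,\varepsilon\,(\kappa\varepsilon)^{r-1}.
\]
There are $\binom{2r-1}r\le4^{r-1}$ such products, and $\sum_{r\ge2}(4\kappa\varepsilon)^{r-1}\le8\kappa\varepsilon$. This proves the first inequality. The second follows because $\mathcal S$ does not increase $\|\cdot\|_{\max}$.

\pf{Proposition \ref{p31}}
Let $\mathbf V_M$ be the $M\times d$ matrix that maps an initial vector $w\in\mathbb R^d$ to the first $M$ terms of the corresponding solution $y$ of \eqref{lrf}. We claim that
\begin{equation}\label{growth}
\|\mathbf V_Mw\|_1\ge\gamma M\rho^{M/2}\|w\|\qquad(M\ge d).
\end{equation}
Here $\gamma$, and $\gamma_1,\gamma_2$ below, are positive and depend only on the LRF. It is enough to consider large $M$.

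Write $y_t=\sum_\lambda r_\lambda(t)\lambda^t$, where $\lambda$ runs over the distinct roots and the $r_\lambda$ are polynomials. The equivalence of norms on the solution space, applied to shifts of $y$, gives
\[
\sum_{s<d}|y_{t+s}|\ge\gamma_1\rho^t\sum_\lambda|r_\lambda(t)| .
\]
Put $T=M-d+1$. For large $T$, every polynomial $r$ of degree less than $d$ satisfies
\[
\sum_{T/2\le t<T}|r(t)|\ge\gamma_2T\|r\| .
\]
To see this, note that the coefficients of $r(Tx)$ are not smaller in modulus than those of $r$. Also, Riemann sums converge to the $L^1[1/2,1]$-norm uniformly on bounded sets of such polynomials. Summing the first inequality over $T/2\le t<T$ and using the second, we get \eqref{growth}.

Take $w=\mathbf V_M^+\ee_i$. Then $\mathbf V_Mw=\bP_M\ee_i$, so $\|w\|\le\Lambda_d/(\gamma M\rho^{M/2})$. Next, $\bH=\mathbf V_L\mathbf C\mathbf V_K^\tr$ with $\mathbf C=\{x_{i+j}\}_{i,j<d}$, and $\mathbf C$ is invertible because $\bH$ has rank $d$. Therefore $\bH^+=(\mathbf V_K^+)^\tr\mathbf C^{-1}\mathbf V_L^+$ and
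\[
\kappa\le\|\mathbf C^{-1}\|\,\Lambda_d^2\,\gamma^{-2}\rho^{-N/2}.
\]

\pf{Proposition \ref{p41}}
Let $B$ be a finite Blaschke product with real coefficients and $B(0)\ne0$. Consider the LRF whose roots are the zeros of $B$. Its solutions form the orthogonal complement of $BH^2$ in the Hardy space $H^2$. They decay exponentially, and the Gram matrices of a fixed basis on $\{0,\ldots,L-1\}$ converge. Hence $\bQ_L\ee_k$ tends in $\ell^1$ to the projection of $z^k$ onto $BH^2$, which is
\[
q_B(z)=B(z)\sum_{s\le k}B_sz^{k-s}.
\]

We start with Landau's function $B(z)=z^k\Phi(1/z)/\Phi(z)$, where $\Phi(z)=\sum_{j\le k}c_jz^j$. The $c_j$ are positive and strictly decreasing, so by the Enestr\"om--Kakeya theorem $\Phi$ has no zeros in the closed unit disc. Thus $B$ is a Blaschke product of degree $k$ with $B(0)=c_k$ and $B(1)=1$. For $k=0$ it equals $1$.

Since $\Phi^2\equiv(1-z)^{-1}$ modulo $z^{k+1}$, the sum $\sum_{s\le k}B_s$ is the $k$th coefficient of $B\Phi^2=z^k\Phi(1/z)\Phi(z)$. This coefficient is $G_k$. So $q_B(1)=G_k$ and $\|q_B^\nu\|_1\ge1$.

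Now we add one root to an arbitrary $B$. Put $\theta(z)=(\lambda-z)/(1-\lambda z)$ and let $\lambda\uparrow1$. Then $\|\theta\|_1\le3$, and $\theta\to1$ coefficientwise. Therefore $\|q_{B\theta}-q_B\theta\|_1\to0$, and in particular
\begin{equation}\label{keep}
|q_{B\theta}(1)|\to|q_B(1)| .
\end{equation}
The series $y=q_B^\nu(\theta^\nu-1)$ tends to zero coefficientwise, while $q_B^\nu$ is a fixed element of $\ell^1$. Hence
\[
\|q_B^\nu\theta^\nu\|_1=\|q_B^\nu+y\|_1=\|q_B^\nu\|_1+\|y\|_1+o(1).
\]
The point $\zeta=\theta(e^{\mathrm i\pi/\nu})$ lies on the unit circle and tends to $1$. Since $\theta$ is an involution, $\theta(\zeta)^\nu=-1$. Thus $\|y\|_1\ge|y(\zeta)|\to2|q_B(1)|^\nu$, and
\begin{equation}\label{gain}
\liminf_{\lambda\uparrow1}\|q_{B\theta}^\nu\|_1\ge\|q_B^\nu\|_1+2|q_B(1)|^\nu .
\end{equation}
We apply \eqref{keep} and \eqref{gain} $d-k$ times, each time taking a new $\lambda$ close enough to $1$. This gives the required LRF.

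\pf{Corollary \ref{c41}}
Here $\rho>1$, so the remainder in Theorem \ref{t32} tends to zero by Proposition \ref{p31}. By \eqref{kernel} and time reversal, the entry under consideration equals
\[
\delta\sum_{t<N}(z^{2k}-q^2)_t\,e_{N-1-t}+o(1).
\]
Every finite pattern of signs occurs in the noise infinitely often. Hence the upper limit of the modulus of this expression is $|\delta|\,\|z^{2k}-q^2\|_1\ge|\delta|\,(\|q^2\|_1-1)$.

\section{Appendix 2. Three inequalities for finite series}

The first lemma adapts to a finite segment the argument with Hankel singular values used in \cite{BD}.

\begin{lemma}\label{l71}
If $(y_0,\ldots,y_{n-1})$ obeys an LRF of order $d$, then
\[
\|y\|_1\le2\sqrt d\,\Big(\sum_{t<n}\min(t+1,n-t)\,y_t^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The trajectory matrix of $y$ of size $\lceil n/2\rceil\times(\lfloor n/2\rfloor+1)$ has rank at most $d$. It contains $y_t$ exactly $\min(t+1,n-t)$ times. Its main diagonal and first superdiagonal together list all the $y_t$. The $\ell^1$-norm of each of these diagonals is at most the sum of the singular values. That sum is at most $\sqrt d$ times the Frobenius norm.
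\end{proof}

The second lemma is a smoothed version of Landau's estimate \cite{L} for partial sums of a bounded power series. The number of terms is replaced by their weighted energy.

\begin{lemma}\label{l72}
Let $y=(y_0,\ldots,y_k)$ and $D=\sum_ss|y_s|^2$. Then
\[
\max_{|\zeta|=1}|y(\zeta)|\le\|\bT_{k+1}(y)\|\,G_{\lfloor D\rfloor+2}+\sqrt2 .
\]
\end{lemma}

\begin{proof}
Replacing $y_s$ by $y_s\zeta^s$ changes neither $D$ nor $\|\bT_{k+1}(y)\|$, so we may take $\zeta=1$. Put $m=k+1$, $r=\lceil m/(D+2)\rceil$ and
\[
w(z)=r^{-1/2}(1+z+\ldots+z^{r-1})\,(1-z^r)^{-1/2}.
\]
Then $w_t=r^{-1/2}c_{\lfloor t/r\rfloor}$ and $(w^2)_t=\min(t+1,r)/r$. The $k$th coefficient of $yw^2$ equals $\sum_{t\le k}w_{k-t}(yw)_t$. Its modulus is at most
\[
\|\bT_m(y)\|\sum_{t\le k}w_t^2\le\|\bT_m(y)\|\,G_{\lfloor k/r\rfloor}\le\|\bT_m(y)\|\,G_{\lfloor D\rfloor+2}.
\]
This coefficient differs from $y(1)$ by at most the sum of $|y_s|$ over the last $r-1$ indices. Since $r-1<m/(D+2)$, these indices exceed $m/2$. The sum is therefore at most $\sqrt{2D(r-1)/m}\le\sqrt2$.
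\end{proof}

A vector from the range of $\bQ_L$ annihilates the signal when it is applied as a correlation. The third lemma shows that, away from the ends, it also gives a small result when it is applied as a convolution.

\begin{lemma}\label{l73}
Let $K\ge L$. Let $u$ belong to the range of $\bQ_L$ and $g$ to the range of $\bP_K$. Then
\[
\sum_{3L\le t\le K-2L}|(ug)_t|\le\frac4{\sqrt L}\Big(\sum_ss|u_s|\Big)\Big(\sum_{t\ge L}g_t^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Replace $g_0,\ldots,g_{L-1}$ by zeros, which does not change the left-hand side. Let $U$ be convolution with $u$ in $\ell^2(\mathbb Z)$. This operator is normal, and
\[
(U^*g)_t=\sum_su_sg_{t+s}=0\qquad(L\le t\le K-L).
\]
Let $\chi$ be multiplication by $\chi_t=\max\big(0,\min(t-2L,\,K-L-t)\big)$. Then $\chi U^*g=0$. Since $|\chi_{t+s}-\chi_t|\le s$, the commutators of $\chi$ with $U$ and $U^*$ have norm at most $\sigma=\sum_ss|u_s|$. Hence
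\[
\|\chi Ug\|\le\|U\chi g\|+\sigma\|g\|=\|U^*\chi g\|+\sigma\|g\|\le2\sigma\|g\| .
\]
On the range of summation, $\sum_t\chi_t^{-2}\le2\sum_{r\ge L}r^{-2}\le4/L$. The Cauchy--Schwarz inequality now gives the result.
\end{proof}

\end{document}
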